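# Oracle estimation of fixed effects varying coefficient panel data models without a joint density of the covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pointwise estimation in a varying coefficient panel data model with fixed effects, $N$ individuals and a fixed number $T\ge2$ of periods. The coefficients have known Hölder smoothness $s$ on $[0,1]^q$. We assume bounded marginal densities, bounded conditional moments, and that the within transformation is bounded below in $L^2$. No joint density across periods is required. For $s\ge q/2$, a linear estimator defined by a convex program attains the rate $N^{-s/(2s+q)}$, has the bias of an ordinary kernel smoother and is asymptotically normal. The threshold is sharp: for $s<q/2$ and sufficiently large constants in the assumptions, no estimator attains this rate uniformly. More generally, we find the minimax exponent, up to an arbitrarily small loss, over a scale of design classes. The threshold disappears in three broad cases, one of which covers bounded joint densities, stayers and covariates such as age. In that case, with i.i.d. Gaussian errors, the estimator attains an explicit efficiency bound for the kernel-smoothed coefficients at almost every point.

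*Keywords:* Varying coefficient models; Fixed effects; Panel data; Oracle efficiency; Minimax rate; Singular design.

## 1. Introduction

This paper studies pointwise estimation of the coefficient functions of a varying coefficient panel data model with fixed effects, when the number of periods is fixed. Any transformation that eliminates the individual effects ties the value of the unknown function in one period to its values in the others. A smoother that is local in only one period is therefore biased. The question is whether the accuracy of ordinary nonparametric regression can still be recovered.

Several answers have been proposed. Profile least squares and local within transformations are used in [16,10], and iterative or backfitting methods in [7,11]. A series pilot followed by kernel backfitting is analyzed in [20]. Rodriguez-Poo and Soberón [14] localize all $T$ periods at once and then perform one backfitting step; see [13,15] for first differences. Their main result, Theorem 3.3, asserts the optimal rate and oracle efficiency for twice differentiable coefficients. For additive regression, a general oracle theory is developed in [9,5], and integrated risk is studied under a geometric condition in [18].

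To our knowledge, the pointwise oracle results in this literature rest on joint densities of the smoothing variables. In a panel this is a serious restriction. It fails if some individuals keep the same value in two periods, if the variable is age or experience, or if one of its coordinates is constant over time.

We remove the joint density and determine what this costs. Throughout we assume bounded marginal densities on $[0,1]^q$, moment bounds, known smoothness $s$, and a lower bound in $L^2$ for the within transformation. There are three main results.

First, we construct an estimator that has the oracle bias and the optimal rate, and is asymptotically normal, whenever $s\ge q/2$. The same holds for every $s>0$ in the purely nonparametric model, under a rank condition on the regressors, or when the singular increments of the smoothing variable lie on a lattice. The last case contains the designs of [14] on the cube, for all $q$ and $T$.

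Second, in the lattice case with i.i.d. Gaussian errors, we compute the efficiency bound for the smoothed coefficients and show that it is attained. We also show that the variance stated in Theorem 3.3 of [14] is not correct in general.

Third, for models with no normalized time-invariant regressor, the threshold $q/2$ cannot be lowered. Below it the worst-case exponent is $2s^2/\{q(2s+q)\}$, up to an arbitrarily small loss. For the smoothness $s=2$ of [14], the usual rate therefore survives over all such design classes if and only if $q\le4$.

Some of our tools are borrowed. Choosing weights by trading variance against worst-case bias is the minimax linear approach of [4,1,8]. Matching a smoother on a much finer piecewise polynomial space is close to the presmoothing of [9,5]. Our proof that good weights exist adapts the golfing scheme of [6]. Priors that couple the design density with the regression function appear in [12], and moment matching under rough designs in [2]. The new ingredients are the index of a design, which measures how far good weights must spread, and the designs on which the resulting bound is sharp.

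Section 2 introduces the model and the estimator. Section 3 states the results and compares them with those of [14]. All proofs are in the Appendix.

## 2. Statistical model and estimation procedure

The observations satisfy
$$Y_{it}=X_{it}^\top m(Z_{it})+\mu_i+v_{it},\qquad i=1,\dots,N;\ t=1,\dots,T,\tag{2.1}$$
where $X_{it}\in\mathbb R^d$, $Z_{it}\in\mathcal Z=[0,1]^q$, and $T\ge2$ is fixed. Write $W=(X_1,Z_1,\dots,X_T,Z_T)$ for the covariates of a generic individual. Its law $P$ is called the *design*. Put $|X|^2=\sum_t|X_t|^2$ and $\mathbb W=(W_1,\dots,W_N)$.

The first $d_0\ge0$ regressors are constant over time, so that an intercept is allowed. The levels of their coefficients are absorbed by $\mu_i$, and we impose $\int m_j=0$ for $j\le d_0$. Let $L_0^2\subset L^2(\mathcal Z;\mathbb R^d)$ be the subspace defined by these restrictions, and $\Pi_0$ the orthogonal projection onto it. The model of [14] has $d_0=0$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to Lebesgue measure, and $\|\cdot\|_{P,p}$ to the design.

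Let $Q=I_T-T^{-1}\iota\iota^\top$, where $\iota$ is the vector of ones, and define
$$Dg(W)=Q\big(X_1^\top g(Z_1),\dots,X_T^\top g(Z_T)\big)^\top .$$
The within transformation of (2.1) is $QY_i=Dm(W_i)+Qv_i$. Note that $D\Pi_0=D$.

A *weight array* is $w=(w_1,\dots,w_N)$ with $w_i\in\mathbb R^T$ and $Qw_i=w_i$. Let $\langle w,w'\rangle_N=N^{-1}\sum_iw_i^\top w_i'$, with norm $\|\cdot\|_N$. Identifying $Dg$ with the array $(Dg(W_i))_i$, we have
$$\langle w,Y\rangle_N=\langle w,Dm\rangle_N+\langle w,v\rangle_N.\tag{2.2}$$

Fix an interior point $z$, a kernel $K$ and a bandwidth $h$. Put $K_h(u)=h^{-q}K(u/h)$, $R(K)=\int K^2$ and $k_j=e_jK_h(\cdot-z)$, where $e_j$ is the $j$th coordinate vector. We want the first term in (2.2) to reproduce the $j$th component of
$$m_h(z)=\int K_h(u-z)m(u)\,du .$$

Divide $\mathcal Z$ into cubes of side $b$, where $1/b=\lceil(N/\log^2N)^{1/q}\rceil$. Let $\mathcal S$ consist of the functions in $L^2_0$ that are polynomials of degree at most $\lceil s\rceil-1$ on each cube. Let $\Pi$ be the orthogonal projection onto $\mathcal S$. The *equivalent kernel* of $w$ is the element $\mathcal E(w)\in\mathcal S$ defined by
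$$\langle\mathcal E(w),g\rangle=\langle w,Dg\rangle_N\qquad\text{for all }g\in\mathcal S .$$
Consider
$$B(w;k)=\|\mathcal E(w)-\Pi k\|_2+\frac{b^s}{N}\sum_{i=1}^N|X_i||w_i|,\qquad F(w;k)=\frac{\|w\|_N}{\sqrt N}+(\log N)B(w;k).\tag{2.3}$$
The first term of $B$ controls the bias within $\mathcal S$. The second controls the bias caused by $m-\Pi m$.

Let $\widehat w^{(j)}$ be the minimizer of $F(\cdot\,;k_j)$ of smallest norm. The *balancing estimator* is
$$\widehat m(z)=\big(\langle\widehat w^{(j)},Y\rangle_N\big)_{j=1,\dots,d}.\tag{2.4}$$
The weights solve a finite-dimensional convex program. They use neither the responses nor any knowledge of $P$.

## 3. Asymptotic properties

### 3.1. The balancing estimator

We use the following conditions, where $C_0$, $\delta$, $s$ and $L$ are positive constants.

**Assumption 3.1.** The pairs $(W_i,v_i)$ are i.i.d., with $E(v\mid W)=0$, $\Omega(W)=E(vv^\top\mid W)\ge C_0^{-1}I_T$ and $E(|v|^{2+\delta}\mid W)\le C_0$. The effects $\mu_i$ are arbitrary.

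**Assumption 3.2.** Each $Z_t$ has a density $f_t\le C_0$, and $E(|X|^4\mid Z_1,\dots,Z_T)\le C_0$.

**Assumption 3.3.** $E|Dg|^2\ge C_0^{-1}\|g\|_2^2$ for all $g\in L_0^2$.

**Assumption 3.4.** $m$ belongs to $\mathcal H(s,L)$. This is the set of functions in $L_0^2$ whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, those of the highest order being Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

**Assumption 3.5.** $K$ is bounded, has compact support and integrates to one. Its moments of orders $1,\dots,\lceil s\rceil-1$ vanish. Moreover, $h\to0$ and $Nh^q/\log^2N\to\infty$.

Stationarity is not required, and the errors may be heteroscedastic and serially correlated. Assumption 3.3 is a quantitative identification condition. Proposition 3.2 derives it from the design conditions of [14].

A *weight function* is a square integrable $\psi(W)\in\mathbb R^T$ with $Q\psi=\psi$. Define $D^*\psi\in L_0^2$ by $\langle D^*\psi,g\rangle=E[\psi^\top Dg]$. Put $\mathcal A=D^*D$ and $\chi=1+|X|$. The operator $\mathcal A$ is invertible on $L_0^2$, and $\mathcal A_b=\Pi\mathcal A$ is invertible on $\mathcal S$.

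**Definition 3.1.** Let $0<\theta\le1/2$ and $r=1/(1-\theta)$. The design *has index $\theta$* if there are a constant $C_1$ and a linear map $\mathcal R$ from $L_0^2$ to weight functions such that
$$D^*\mathcal Rk=k,\qquad\|\chi\mathcal Rk\|_{P,p}\le C_1\|k\|_p\quad\text{for }p\in\{r,2\}.\tag{3.1}$$

Thus a kernel of width $h$ can be reproduced by weights of total mass $O(h^{-\theta q})$. A design may have many indices, and smaller ones are more favorable. We single out three cases, in which $c>0$ is a constant.

- **(I)** $d=d_0=1$ and $X_t\equiv1$.
- **(R)** Either $X_t=\widetilde X_t$ and $d_0=0$, or $X_t=(1,\widetilde X_t^\top)^\top$ and $d_0=1$. Moreover $f_1\ge c$, and the conditional covariance matrix of $(\widetilde X_1^\top,\widetilde X_2^\top)^\top$ given $(Z_1,Z_2)$ is at least $cI$.
- **(L)** There is a discrete additive subgroup $\mathbb L\subset\mathbb R^q$, possibly $\{0\}$, with the following property. For $t\ne t'$, the law of $(Z_t,Z_{t'})$ restricted to $\{Z_{t'}-Z_t\notin\mathbb L\}$ has a bounded density.

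Condition (R) places no restriction on the dependence of the smoothing variable over time. Condition (L) covers bounded joint densities, stayers, and variables that move in fixed steps.

**Proposition 3.1.** *Let Assumptions 3.2 and 3.3 hold.*

*(a) The design has an index $\theta<1/2$, where $\theta$ and $C_1$ depend only on $C_0,d,T$.*

*(b) Under any one of (I), (R) and (L), it has every index $\theta\in(0,1/2]$.*

Let $g_j^*=\mathcal A_b^{-1}\Pi k_j$, and let $\Sigma_N$ be the $d\times d$ matrix with entries $h^qE[(Dg_j^*)^\top\Omega\,Dg_l^*]$. Our main result is the following.

**Theorem 3.1.** *Let Assumptions 3.1–3.5 hold and let the design have index $\theta$.*

*(a) As $N\to\infty$,*
$$E|\widehat m(z)-m(z)|\le C\{h^s+(Nh^q)^{-1/2}\}+N^{-s/q+o(1)}h^{-\theta q}.\tag{3.2}$$

*(b) Suppose that either $s>q/2$, or $2s^2>\theta q^2$ and $h=O(N^{-1/(2s+q)})$. Then the eigenvalues of $\Sigma_N$ stay bounded away from zero and infinity, and*
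$$E[\widehat m(z)\mid\mathbb W]=m_h(z)+o_p\big((Nh^q)^{-1/2}\big),\qquad Nh^q\operatorname{Var}(\widehat m(z)\mid\mathbb W)=\Sigma_N+o_p(1),$$
$$\sqrt{Nh^q}\,\Sigma_N^{-1/2}\big(\widehat m(z)-m_h(z)\big)\xrightarrow{d}\mathcal N(0,I_d).$$

*Both parts remain valid if $m$ and the law of $(W,v)$ vary with $N$, provided that the constants stay fixed.*

Since $\theta<1/2$ and $s\ge q/2$ imply $2s^2>\theta q^2$, Proposition 3.1 gives the next result.

**Corollary 3.1.** *Let Assumptions 3.1–3.5 hold with $h\asymp N^{-1/(2s+q)}$. Suppose that $s\ge q/2$, or that one of (I), (R) and (L) holds. Then*
$$E|\widehat m(z)-m(z)|=O(N^{-s/(2s+q)}),$$
*and all conclusions of Theorem 3.1(b) hold.*

In particular, let $s=2$, let $m$ be a fixed twice continuously differentiable function, and let $\int uu^\top K(u)\,du=\mu_2(K)I_q$. Under the conditions of the corollary, the conditional bias of the $j$th component is
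$$\tfrac12\mu_2(K)h^2\operatorname{tr}\nabla^2m_j(z)+o_p(h^2).$$
This is the bias of a local linear smoother in the model without fixed effects.

### 3.2. The efficiency bound

Under (L) the variance has a closed form. For $\ell\in\mathbb L$ put
$$M_\ell(u)=\sum_{t,t'}Q_{tt'}f_t(u)\,E\big[X_tX_{t'}^\top1\{Z_{t'}-Z_t=\ell\}\mid Z_t=u\big].$$
The set $O(u)=(u+\mathbb L)\cap\mathcal Z$ is finite. Let $\mathbf M(u)$ be the block matrix $(M_{x'-x}(x))_{x,x'\in O(u)}$.

Call $u$ *regular* if every point of $O(u)$ is interior to $\mathcal Z$ and is a Lebesgue point of every $M_\ell$. Almost every point is regular. At a regular point $\mathbf M(u)$ is positive definite, by Lemma A.1. We write $\Gamma(u)$ for the $(u,u)$ block of its inverse.

**Theorem 3.2.** *Fix a design satisfying (L) and a regular point $z$. Let Assumptions 3.1–3.5 hold with $\Omega=\sigma^2I_T$.*

*(a) $\Sigma_N\to\sigma^2R(K)\Gamma(z)$.*

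*(b) Suppose also that $v$ is Gaussian and independent of $W$, and that $h\asymp N^{-1/(2s+q)}$. Let $a\in\mathbb R^d\setminus\{0\}$, and let $\lambda\ge0$ be bounded, continuous and nondecreasing. Every sequence of estimators $\bar m$ satisfies*
$$\lim_{L\to\infty}\liminf_{N\to\infty}\ \sup_{m\in\mathcal H(s,L),\,\mu}E\lambda\Big(\sqrt{Nh^q}\,\big|a^\top(\bar m-m_h(z))\big|\Big)\ge E\lambda(|\zeta|),$$
*where $\zeta\sim\mathcal N(0,\sigma^2R(K)a^\top\Gamma(z)a)$. Equality holds for $\widehat m(z)$.*

The bound concerns $m_h(z)$, so it compares estimators at a given smoothing bias. It applies to nonlinear estimators and to estimators that know the design.

### 3.3. The smoothness threshold

The last term of (3.2) is not an artifact of the method. Let $\mathcal P_\theta(C_0)$ be the class of designs that satisfy Assumptions 3.2 and 3.3 and have index $\theta$ with $C_1=C_0$. Define
$$\mathfrak R_N(\theta,C_0)=\inf_{\bar m}\ \sup_{P\in\mathcal P_\theta(C_0),\ m\in\mathcal H(s,L),\ \mu}E|\bar m-m(z)|$$
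and
$$\gamma=\min\Big\{\frac{s}{2s+q},\ \frac{s^2}{q(s+\theta q)}\Big\}.$$

**Theorem 3.3.** *Let $d_0=0$ and $0<\theta\le1/2$. Let the errors be i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the covariates.*

*(a) For every $C_0$, $\mathfrak R_N(\theta,C_0)\le N^{-\gamma+o(1)}$. If $2s^2>\theta q^2$, then $\mathfrak R_N(\theta,C_0)=O(N^{-s/(2s+q)})$.*

*(b) For every $\varepsilon>0$ there are $C_0$ and $c>0$ such that, for all large $N$,*
$$\mathfrak R_N(\theta,C_0)\ge\max\{cN^{-s/(2s+q)},\,N^{-\gamma-\varepsilon}\}.$$

Taking $\theta=1/2$ in (b), and combining (a) with Proposition 3.1(a), we obtain the threshold.

**Corollary 3.2.** *In the setting of Theorem 3.3, consider the minimax risk over all designs satisfying Assumptions 3.2 and 3.3. It is $O(N^{-s/(2s+q)})$ for every $C_0$ if and only if $s\ge q/2$.*

### 3.4. Comparison of the estimators

Consider a stationary design with bounded pairwise densities, and let $\Omega=\sigma^2I_T$. Put $\mathcal B(z)=f_t(z)E(X_tX_t^\top\mid Z_t=z)$. The asymptotic variance given by Theorem 3.2 is
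$$\frac{\sigma^2R(K)}{N(T-1)h^q}\,\mathcal B(z)^{-1}.\tag{3.3}$$
This form is familiar from the efficient kernel estimators of [19,7]. It is the variance of an oracle that knows the regression function in the other periods and smooths
$$Y_{it}-\frac1{T-1}\sum_{t'\ne t}\{Y_{it'}-X_{it'}^\top m(Z_{it'})\}.$$

The estimator $\widetilde m$ of [14] has two steps. The first is a local linear fit $\check m(u)$ of the within-transformed equation, with weights $\prod_tK_{h_1}(Z_{it}-u)$ and $h_1=o(h)$. The second applies a local linear varying coefficient smoother with bandwidth $h$ to
$$\ddot Y_{it}+T^{-1}\sum_{t'}X_{it'}^\top\check m(Z_{it'}),$$
where double dots denote deviations from time averages.

**Proposition 3.2.** *(a) Let $d_0=0$ and let Assumption 3.2 hold. Suppose that $(Z_1,\dots,Z_T)$ has a continuous positive density on $\mathcal Z^T$, and that the functions $E(X_tX_{t'}^\top\mid Z_1,\dots,Z_T)$ are continuous there. Suppose also that $E(\ddot X_t\ddot X_t^\top\mid Z_1=\dots=Z_T=u)$ is positive definite for all $u\in\mathcal Z$. Then (L) holds, and Assumption 3.3 holds for some $C_0$.*

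*(b) Let $d=1$. Let the $X_{it}$ be symmetric random signs, the $Z_{it}$ uniform and the $v_{it}$ distributed as $\mathcal N(0,\sigma^2)$, all independent. Let Assumption 3.5 hold with $K$ a symmetric density. If the first-step fits exist with probability tending to one, then $Nh^q\operatorname{Var}(\widetilde m(z)\mid\mathbb W)\to\infty$ in probability.*

The conditions in (a) are the design conditions of [14], taken on the closed cube. Our results therefore cover that setting for all $q$ and $T$.

Part (b) shows that the variance assertion of Theorem 3.3 in [14] fails even for a very simple design. The reason is that the first step uses only a vanishing fraction of the individuals. For this design the variance stated in [14] is $(1-1/T)^2$ times (3.3), which is below the efficiency bound.

## Appendix

The letter $C$ denotes constants that do not depend on $N$. Conditioning on $Z_1,\dots,Z_T$ and using Assumption 3.2 gives
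$$\|\chi Dg\|_{P,p}\le C\|g\|_p\quad(1\le p\le2),\qquad E|Dg|^4\le C\|g\|_4^4.\tag{A.1}$$
In the same way, $|\langle g',\mathcal Ag\rangle|\le C\sum_{t,t'}E|g'(Z_t)||g(Z_{t'})|$. By Hölder's inequality, $\mathcal A$ is bounded on every $L^p$, $1\le p\le\infty$.

Fix a small constant $\omega>0$. By Assumption 3.3, the operators $I-\omega\mathcal A$ on $L_0^2$ and $\mathcal T=I-\omega\mathcal A_b$ on $\mathcal S$ have $L^2$ norm at most a constant $\rho<1$.

Let $\pi(u,u')$ be the projection kernel of the scalar piecewise polynomials, without normalization. It is bounded by $Cb^{-q}$ and vanishes unless $u$ and $u'$ lie in the same cube. Hence, for $1\le p\le\infty$ and $m\in\mathcal H(s,L)$,
$$\|\pi(\cdot,u')\|_p\le Cb^{-q(1-1/p)},\qquad\|\Pi g\|_p\le C\|g\|_p,\qquad\|m-\Pi m\|_\infty\le Cb^s.\tag{A.2}$$
Moreover, for fixed $a\in\mathbb R^d$ and interior $x$,
$$\|(I-\Pi)\,aK_h(\cdot-x)\|_2=o(h^{-q/2}).\tag{A.3}$$
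For smooth $K$ this holds because $b/h\to0$ and the centering contributes $O(1)$. The general case follows by approximating $K$ in $L^2$.

**Lemma A.1.** *Let Assumptions 3.2, 3.3 and (L) hold. Then $\mathcal A=\mathcal M+\mathcal K$, where*
$$\mathcal Mg(u)=\sum_{x\in O(u)}M_{x-u}(u)g(x),\qquad\|\mathcal Kg\|_\infty\le C\|g\|_1 .$$
*Let $u$ be regular and let $G$ be bounded with compact support. For $\alpha=(\alpha_x)_{x\in O(u)}$ put $G_h^\alpha=\sum_x\alpha_xG_h(\cdot-x)$. Then, as $h\to0$,*
$$\|\mathcal AG_h^\alpha-G_h^{\mathbf M(u)\alpha}\|_2=o(h^{-q/2}).\tag{A.4}$$
*The matrix $\mathbf M(u)$ is symmetric and at least $C_0^{-1}I$.*

**Proof.** Split
$$\langle g',\mathcal Ag\rangle=\sum_{t,t'}Q_{tt'}E[g'(Z_t)^\top X_tX_{t'}^\top g(Z_{t'})]$$
according to whether $Z_{t'}-Z_t\in\mathbb L$. The lattice part is $\langle g',\mathcal Mg\rangle$. By (L), the other part is at most $C\|g'\|_1\|g\|_1$ in absolute value.

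For small $h$, the function $\mathcal MG_h^\alpha$ is supported within distance $Ch$ of $O(u)$. At a point $y$ near $x\in O(u)$ it equals $G_h(y-x)\sum_{x'}M_{x'-x}(y)\alpha_{x'}$. The $M_\ell$ are bounded, $x$ is a Lebesgue point, and $\|\mathcal KG_h^\alpha\|_2=O(1)$. This proves (A.4).

It follows that $h^q\langle G_h^{\alpha'},\mathcal AG_h^\alpha\rangle\to R(G)\alpha'^\top\mathbf M(u)\alpha$. The last assertion follows from the symmetry of $\mathcal A$, Assumption 3.3 and $\|(I-\Pi_0)G_h^\alpha\|_2=O(1)$. ∎

**Proof of Proposition 3.1.** (a) The operator $(I-\omega\mathcal A)^j\Pi_0$ has norm at most $\rho^j$ on $L^2$ and at most $2C_2^j$ on $L^1$, for some constant $C_2\ge1$. By the Riesz–Thorin theorem, its norm on $L^r$ is at most
$$C\big(C_2^{1-2\theta}\rho^{2\theta}\big)^j.\tag{A.5}$$
This is summable for $\theta<1/2$ close enough to $1/2$. Then $\mathcal A^{-1}=\omega\sum_j(I-\omega\mathcal A)^j$ is bounded on $L_0^2$ in both the $L^r$ and $L^2$ norms. By (A.1), $\mathcal R=D\mathcal A^{-1}$ satisfies (3.1).

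(b) *Case (I).* Here
$$\mathcal Ag(u)=\sum_tf_t(u)\Big\{g(u)-E\Big[T^{-1}\sum_{t'}g(Z_{t'})\,\Big|\,Z_t=u\Big]\Big\}.$$
Take $\omega\le1/(TC_0)$. Then $I-\omega\mathcal A$ preserves positivity and constants. It is therefore a contraction on $L^\infty$ and, by symmetry, on $L^1$. We may take $C_2=1$ in (A.5), which is then summable for every $\theta>0$.

*Case (R).* Put $\Delta=(1,-1,0,\dots,0)^\top\in\mathbb R^T$ and $V=(\widetilde X_1^\top,-\widetilde X_2^\top)^\top$. Define
$$\mathcal R_1\widetilde k=\frac{\Delta}{f_1(Z_1)}\{V-E(V\mid Z_1,Z_2)\}^\top\operatorname{Var}(V\mid Z_1,Z_2)^{-1}\binom{\widetilde k(Z_1)}{0}.$$
Conditioning on $(Z_1,Z_2)$ gives $E[(\mathcal R_1\widetilde k)^\top Dg]=\langle\widetilde k,\widetilde g\rangle$, where $\widetilde g$ collects the coefficients of $\widetilde X_t$. Also $|\chi\mathcal R_1\widetilde k|\le C\chi^2|\widetilde k(Z_1)|$. This gives the bound in (3.1) for all $p\in[1,2]$ and settles the case $d_0=0$.

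If there is an intercept, write $k=(k^0,\widetilde k)$. Let $\mathcal A_1$ be the operator of the intercept-only model, to which case (I) applies. For $\psi=D(\mathcal A_1^{-1}k^0,0)$ we have $D^*\psi=(k^0,k')$, and
$$\|\chi\psi\|_{P,p}+\|k'\|_p\le C\|k^0\|_p,\qquad p\in\{r,2\}.$$
Take $\mathcal Rk=\psi+\mathcal R_1(\widetilde k-k')$.

*Case (L).* On each set $O(u)$ the operator $\mathcal M$ acts as the matrix $\mathbf M(u)$. By Lemma A.1 it is invertible, and $|\mathcal M^{-1}k(u)|\le C\sum_{x\in O(u)}|k(x)|$ almost everywhere. So $\mathcal M^{-1}$ is bounded on every $L^p$.

For $k\in L_0^2$ put $g=\mathcal M^{-1}k$. Then $\mathcal Kg=\mathcal Ag-k\in L_0^2$ and $\|\mathcal A^{-1}\mathcal Kg\|_2\le C\|k\|_1$. Thus $\mathcal Rk=D(g-\mathcal A^{-1}\mathcal Kg)$ satisfies (3.1) for all $p\in[1,2]$. ∎

For the next lemma fix one coordinate, and write $k$ and $g^*$ for $k_j$ and $g_j^*$. We abbreviate $B(w;k)$ and $F(w;k)$ to $B(w)$ and $F(w)$. Let $w^*=(Dg^*(W_i))_i$ and $g_{[J]}=\omega\sum_{l<J}\mathcal T^l\Pi k$. Since $\|k\|_p\le Ch^{-q(1-1/p)}$, for $J\ge1$ and $1\le p\le\infty$ we have
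$$\|g^*\|_2\le Ch^{-q/2},\qquad\|g^*-g_{[J]}\|_2\le C\rho^Jh^{-q/2},\qquad\|g_{[J]}\|_p+\|\mathcal T^J\Pi k\|_p\le C^Jh^{-q(1-1/p)}.\tag{A.6}$$

**Lemma A.2.** *Under the conditions of Theorem 3.1(a), there is a weight array $\widetilde w$, depending on $\mathbb W$ and $P$, such that*
$$E\|\widetilde w-w^*\|_N^2=o(h^{-q}),\qquad EB(\widetilde w)\le N^{-1}+N^{-s/q+o(1)}h^{-\theta q}.$$

**Proof.** *Step 1: population weights.* Let $J=\lceil\log\log N\rceil$ and
$$\psi_0=Dg_{[J]}+\mathcal R\mathcal T^J\Pi k.$$
Since $\mathcal A_bg_{[J]}=(I-\mathcal T^J)\Pi k$, we have $\Pi D^*\psi_0=\Pi k$. By (3.1), (A.1) and (A.6),
$$\|\chi(\psi_0-Dg^*)\|_{P,2}=o(h^{-q/2}),\qquad\|\chi\psi_0\|_{P,2}\le Ch^{-q/2},\qquad\|\chi\psi_0\|_{P,r}\le C^Jh^{-\theta q}.\tag{A.7}$$

*Step 2: sampling error.* For a weight function $\psi$ put $\xi_i(\psi)=\sum_t\psi(W_i)_tX_{it}\pi(\cdot,Z_{it})$. This function belongs to $\mathcal S$, because $\int\pi(u,u')\,du=1$ and the entries of $\psi$ sum to zero. For $g\in\mathcal S$ it satisfies $\langle\xi_i(\psi),g\rangle=\psi(W_i)^\top Dg(W_i)$. Hence $E\xi_i(\psi)=\Pi D^*\psi$.

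For independent centered real variables and $1\le p\le2$, the inequality of [3] states that $E|\sum_i\zeta_i|^p\le2\sum_iE|\zeta_i|^p$. Apply it to each coordinate at each point of $\mathcal Z$, integrate, and use (A.2). For any fixed set $I$ of individuals this gives
$$E\Big\|\Pi D^*\psi-\frac1{|I|}\sum_{i\in I}\xi_i(\psi)\Big\|_p^p\le C(|I|b^q)^{1-p}\|\chi\psi\|_{P,p}^p.\tag{A.8}$$

*Step 3: successive corrections.* Let $n=\lfloor N/\log N\rfloor$ and $\bar J=\lceil5\log N/\log\log N\rceil$. Take disjoint sets $I_1,\dots,I_{\bar J}$ of $n$ individuals each, and let $I_0$ contain the rest. Then $|I_0|/N\to1$, $nb^q\asymp\log N$ and $|I_0|b^q\asymp\log^2N$.

Starting from $\epsilon_0=\Pi k$, define recursively
$$\epsilon_{l+1}=\epsilon_l-\frac1{|I_l|}\sum_{i\in I_l}\xi_i(\psi_l),\qquad\psi_{l+1}=\mathcal R\epsilon_{l+1},\qquad0\le l\le\bar J .$$
Put $\widetilde w_i=(N/|I_l|)\psi_l(W_i)$ for $i\in I_l$. By telescoping, $\Pi k-\mathcal E(\widetilde w)=\epsilon_{\bar J+1}$.

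The function $\psi_l$ depends only on the earlier blocks, and $\Pi D^*\psi_l=\epsilon_l$. Thus (A.8) applies conditionally on those blocks. Together with (3.1) and (A.7), it yields, for $l\ge1$,
$$E\|\epsilon_l\|_2^2\le\Big(\frac C{\log N}\Big)^l\frac{h^{-q}}{\log N},\qquad\big(E\|\epsilon_l\|_r^r\big)^{1/r}\le C^{l+J}h^{-\theta q}.\tag{A.9}$$

*Step 4: conclusion.* By (A.7), block $I_0$ contributes $o(h^{-q})$ to $E\|\widetilde w-w^*\|_N^2$. The other blocks contribute at most
$$C\frac Nn\sum_{l=1}^{\bar J}E\|\epsilon_l\|_2^2+C\frac{\bar Jn}Nh^{-q}=o(h^{-q}).$$
Since $h^{-q}\le N$ for large $N$, (A.9) gives $E\|\epsilon_{\bar J+1}\|_2^2\le N^{-4+o(1)}$. Finally,
$$E\,\frac1N\sum_i|X_i||\widetilde w_i|\le\sum_{l=0}^{\bar J}E\|\chi\psi_l\|_{P,r}\le C^{\bar J+J}h^{-\theta q}=N^{o(1)}h^{-\theta q}.$$
As $b^s=N^{-s/q+o(1)}$, the lemma follows. ∎

**Proof of Theorem 3.1.** Fix a coordinate and write $\widehat w$ for its weights. For any weight array,
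$$\langle w,Dm\rangle_N-\langle k,m\rangle=\langle w,D(m-\Pi m)\rangle_N+\langle\mathcal E(w)-\Pi k,\Pi m\rangle+\langle k,\Pi m-m\rangle .$$
By (A.2),
$$|\langle w,Dm\rangle_N-\langle k,m\rangle|\le C\{B(w)+b^s\}.\tag{A.10}$$

(a) We have $E(\langle\widehat w,v\rangle_N^2\mid\mathbb W)\le C\|\widehat w\|_N^2/N$ and $F(\widehat w)\le F(\widetilde w)$. By (2.2) and (A.10),
$$E|\langle\widehat w,Y\rangle_N-\langle k,m\rangle|\le C\{EF(\widetilde w)+b^s\}.$$
Now use Lemma A.2, together with $E\|w^*\|_N^2\le Ch^{-q}$ and $|m_h(z)-m(z)|\le Ch^s$.

(b) The ratio of $N^{-s/q}h^{-\theta q}$ to $(Nh^q)^{-1/2}$ is $N^{1/2-s/q}h^{q(1/2-\theta)}$. It tends to zero at a polynomial rate if $s>q/2$. It also does so under the other condition, where it is $O(N^{(\theta q^2-2s^2)/\{q(2s+q)\}})$. Lemma A.2 therefore gives
$$\sqrt N\,F(\widehat w)\le\sqrt N\,F(\widetilde w)\le\|w^*\|_N+o_p(h^{-q/2}).$$
Because of the factor $\log N$ in (2.3), it follows that
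$$B(\widehat w)+B(\widetilde w)=o_p\big((Nh^q)^{-1/2}\big),\qquad\|\widehat w\|_N^2\le\|w^*\|_N^2+o_p(h^{-q}).\tag{A.11}$$
The assertion on the conditional mean follows from (A.10).

Next we identify the weights. Since $g^*\in\mathcal S$,
$$|\langle\widehat w-\widetilde w,w^*\rangle_N|=|\langle\mathcal E(\widehat w)-\mathcal E(\widetilde w),g^*\rangle|\le\{B(\widehat w)+B(\widetilde w)\}\|g^*\|_2=o_p(h^{-q}).$$
By Lemma A.2 this implies $\langle\widehat w-w^*,w^*\rangle_N=o_p(h^{-q})$. Using (A.11),
$$\|\widehat w-w^*\|_N^2=\|\widehat w\|_N^2-\|w^*\|_N^2-2\langle\widehat w-w^*,w^*\rangle_N=o_p(h^{-q}).\tag{A.12}$$

For fixed $J$, (A.1) and (A.6) give $E|Dg_{[J]}|^4\le C_Jh^{-3q}$. Let $g_{[J]}$ and $g'_{[J]}$ correspond to any two coordinates. Then
$$\operatorname{Var}\Big(\frac{h^q}N\sum_iDg_{[J]}(W_i)^\top\Omega(W_i)Dg'_{[J]}(W_i)\Big)+\frac{h^{2q}}{N^2}E\max_i|Dg_{[J]}(W_i)|^4\le\frac{C_J}{Nh^q}\to0 .$$
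Also $h^qE\|w^*-Dg_{[J]}\|_N^2\le C\rho^{2J}$. Let $N\to\infty$ and then $J\to\infty$, and use (A.12). We obtain
$$\frac{h^q}N\sum_i\widehat w_i^{(j)\top}\Omega(W_i)\widehat w_i^{(l)}=(\Sigma_N)_{jl}+o_p(1),\qquad\frac{h^q}N\max_i|\widehat w_i^{(j)}|^2=o_p(1).\tag{A.13}$$
The first relation is the variance assertion.

For $k_a=aK_h(\cdot-z)$, Assumptions 3.1–3.3 and (A.3) give $a^\top\Sigma_Na\asymp h^q\|\Pi k_a\|_2^2\asymp|a|^2$. Finally, (A.13) implies
$$\sum_i\big|(h^q/N)^{1/2}\widehat w_i^{(j)}\big|^{2+\delta}=o_p(1).$$
Lyapunov's theorem, applied conditionally on $\mathbb W$, and the Cramér–Wold device give asymptotic normality. Every bound depends on $m$ and the law of $(W,v)$ only through the stated constants, which proves the uniformity. ∎

**Proof of Theorem 3.2.** (a) Fix $a$. Put $k=aK_h(\cdot-z)$ and $g^*=\mathcal A_b^{-1}\Pi k$. Choose $\alpha$ so that $\mathbf M(z)\alpha$ has block $a$ at $z$ and zero blocks elsewhere. Then
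$$a^\top\alpha_z=\alpha^\top\mathbf M(z)\alpha=a^\top\Gamma(z)a.$$
By (A.3) and (A.4), $\|\mathcal A_b\Pi K_h^\alpha-\Pi k\|_2=o(h^{-q/2})$. Hence $\|g^*-K_h^\alpha\|_2=o(h^{-q/2})$, and
$$a^\top\Sigma_Na=\sigma^2h^q\langle k,g^*\rangle\to\sigma^2R(K)a^\top\Gamma(z)a .$$

(b) Let $G\neq0$ be smooth with compact support. For $\tau\in\mathbb R$ consider
$$m_\tau=\tau(h^q/N)^{1/2}\Pi_0G_h^\alpha,\qquad\mu_i=-T^{-1}\sum_tX_{it}^\top m_\tau(Z_{it}).$$
Because $Nh^{2s+q}\asymp1$, any finite set of these functions lies in $\mathcal H(s,L)$ for some $L$ not depending on $N$.

We have $Y_i=Dm_\tau(W_i)+v_i$. The log-likelihood ratio with respect to $\tau=0$ is therefore $\tau S_N-\tau^2\mathcal I_N/2$, where $S_N\mid\mathbb W\sim\mathcal N(0,\mathcal I_N)$ under $\tau=0$, and
$$\mathcal I_N=\sigma^{-2}h^q\|DG_h^\alpha\|_N^2\xrightarrow{p}\mathcal I=\sigma^{-2}R(G)a^\top\Gamma(z)a.$$
The convergence follows from (A.4) and the fourth moment bound in (A.1). Furthermore, $\sqrt{Nh^q}\langle k,m_\tau\rangle\to c\tau$, where $c=a^\top\Gamma(z)a\int KG$.

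We use the local asymptotic minimax theorem [17, Theorem 3.11.5]. For a locally asymptotically normal family with information $\mathcal I$ and a parameter with derivative $c$, it bounds the supremum over finite sets of $\tau$ of the limiting maximal risk from below by $E\lambda(|\mathcal N(0,c^2/\mathcal I)|)$. Letting $G\to K$ in $L^2$ gives the stated inequality. Equality for $\widehat m(z)$ follows from (a), Proposition 3.1(b) and the uniformity in Theorem 3.1(b). ∎

**Proof of Theorem 3.3.** Part (a) follows from (3.2) with $h=N^{-\gamma/s}$. For (b), fix $\kappa\in(0,\theta q)$ and an integer $n\ge1$. Constants may depend on both. The notation introduced below is local to this proof, and null sets are ignored.

*Step 1: a deterministic transition.* Let $G$ be a cube centered at $z$ whose concentric double $G'$ lies in the interior of $\mathcal Z$. In the interior of $\mathcal Z\setminus G'$ choose disjoint translates $G_0,\dots,G_n$ of a small closed cube.

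Divide each $G_l$ in the same way into cubic cells $(l,j)$, $j=1,\dots,J$, of side
$$\eta\asymp N^{-(1+2/n)/q},\qquad\text{so that}\quad J\asymp N^{1+2/n}.$$
The *core* of a cell is the concentric cube of half its side, and the *rim* is the remainder. Define $\Phi:\mathcal Z\to\mathcal Z$ as follows.

1. On $G$, $\Phi(u)=z+2(u-z)$.
2. For $l<n$, $\Phi$ translates the core of $(l,j)$ onto the core of $(l+1,j)$.
3. For $l\ge1$, $\Phi$ translates the rim of $(l,j)$ onto the rim of $(l-1,j)$.
4. On the cores in $G_n$, called *terminal*, $\Phi$ is the identity.
5. Elsewhere, $\Phi$ is the homothety of $\mathcal Z$ onto $G_0$, followed by the contraction of each cell onto its core.

The image of Lebesgue measure under $\Phi$ has a density bounded uniformly in $N$. Put
$$h_0=\eta^{s/(s+\kappa)},\qquad g_0(u)=(1+|u-z|^2/h_0^2)^{-\kappa/2}.$$
Let $\beta=0$ on the terminal cores and $\beta=g_0/(g_0\circ\Phi)$ elsewhere. On $G$ we have $\beta\le2^\kappa$. Outside $G$, both $u$ and $\Phi(u)$ stay away from $z$, so $\beta\le C$.

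*Step 2: the designs.* Let $Z_1$ have a density $f$ with $1/2\le f\le2$. Let $\tau$ be independent of $Z_1$ and uniform on $\{1,\dots,d\}$. Set
$$X_1=e_\tau,\qquad(X_t,Z_t)=\big(\beta(Z_1)e_\tau,\ \Phi(Z_1)\big)\quad\text{for }t\ge2 .$$
Assumption 3.2 holds uniformly in $N$ and $f$.

To verify (3.1), define $Ug=\beta\cdot(g\circ\Phi)$ for scalar $g$, and put $U_1=1_GU$ and $U_2=1_{G^c}U$. For $p\in\{2,1/\theta\}$, the $L^p$ norm of $U_1$ is at most $2^{\kappa-q/p}<1$, and that of $U_2$ is at most $C$.

An orbit starting outside $G$ never enters $G$, and it reaches a terminal core within $2n+1$ steps. Hence $U_2U_1=0$ and $U_2^{2n+2}=0$. It follows that $I-U=(I-U_2)(I-U_1)$ has a uniformly bounded inverse on $L^2$ and $L^{1/\theta}$. By duality, $(I-U^*)^{-1}$ is uniformly bounded on $L^2$ and $L^r$.

With $\Delta=(1,-1,0,\dots,0)^\top$ we have $\Delta^\top Dg=[(I-U)(e_\tau^\top g)](Z_1)$. Therefore
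$$\mathcal Rk=\frac{d\,\Delta}{f(Z_1)}\,\big[(I-U^*)^{-1}(e_\tau^\top k)\big](Z_1)$$
satisfies (3.1). Assumption 3.3 follows from
$$\|g\|_2^2=E[(\mathcal Rg)^\top Dg]\le C\|g\|_2\|Dg\|_{P,2}.$$
All these designs thus belong to one class $\mathcal P_\theta(C_0)$.

*Step 3: the coefficients.* Let $\phi_{lj}$ be translated and rescaled copies of one smooth function. Each equals one on the core of $(l,j)$ and is supported in the interior of that cell. Given $\vartheta\in[0,1]$ and numbers $\xi_{lj}$, $0\le l<n$, put
$$\xi_{nj}=\vartheta-\sum_{l<n}\xi_{lj},\qquad A=\frac{h_0^s}{\log^2N}.$$
Let $m=m_1e_1$, where
$$m_1=Ag_0\Big\{\vartheta-\sum_{j=1}^J\sum_{l=1}^n(\xi_{0j}+\dots+\xi_{l-1,j})\phi_{lj}\Big\}.$$
Then $m_1(z)=A\vartheta$.

The Hölder norm of order $s$ of $g_0$ is $O(h_0^{-s})$. On the cubes $G_l$, $g_0$ and its derivatives of each fixed order are $O(h_0^\kappa)$. The bumps have disjoint supports, and $h_0^\kappa\eta^{-s}=h_0^{-s}$. The Hölder norm of $m$ is therefore at most
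$$C\Big(1+\max_{l<n,\,j}|\xi_{lj}|\Big)\Big/\log^2N.\tag{A.14}$$

For $l<n$, let $E_{lj}$ be the union of the core of $(l,j)$ and the rim of $(l+1,j)$. Let $E_{nj}$ be the core of $(n,j)$. These sets are disjoint. The five rules defining $\Phi$ give
$$(I-U)m_1=\begin{cases}Ag_0\,\xi_{lj}&\text{on the core of }(l,j),\ 0\le l\le n,\\-Ag_0\,\phi_{l+1,j}\,\xi_{lj}&\text{on the rim of }(l+1,j),\ 0\le l<n,\\0&\text{elsewhere.}\end{cases}\tag{A.15}$$
Choose $\mu_i=-X_{i2}^\top m(Z_{i2})$. Then $Y_{it}=v_{it}$ for $t\ge2$, and
$$Y_{i1}=1\{\tau_i=1\}\,[(I-U)m_1](Z_{i1})+v_{i1}.$$

Given $a=(a_{lj})\in[1,2]^{(n+1)J}$, let $f=a_{lj}/S(a)$ on $E_{lj}$ and $f=1/S(a)$ elsewhere. Here $S(a)\in[1,2]$ is the normalizing constant. Let $n_{lj}$ be the number of points $Z_{i1}$ in $E_{lj}$. By (A.15), up to a factor free of parameters, the likelihood is
$$S(a)^{-N}\prod_{j=1}^J\prod_{l=0}^na_{lj}^{n_{lj}}\Lambda_{lj}(\xi_{lj}).\tag{A.16}$$
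The functions $\Lambda_{lj}$ are determined by the data, and $\Lambda_{lj}\equiv1$ when $n_{lj}=0$.

*Step 4: two priors.* Choose a polynomial $\nu$ such that $\int_1^2x^k\nu(x)\,dx=1\{k=0\}$ for $k=0,\dots,n$. For $x=(x_0,\dots,x_n)\in[1,2]^{n+1}$ put
$$c_l(x)=\nu(x_l)\prod_{l'<l}\{1-\nu(x_{l'})\}\quad(l<n),\qquad c_n(x)=\prod_{l'<n}\{1-\nu(x_{l'})\}.$$
These functions are bounded and sum to one.

Let $\varphi(y)=2^{-n}\exp(-\sum_{l<n}|y_l|)$ on $\mathbb R^n$. Let $\mathbf u_0,\dots,\mathbf u_{n-1}$ be the coordinate vectors, and $\mathbf u_n=0$. Define
$$\varphi_\vartheta(y\mid x)=\sum_{l=0}^nc_l(x)\,\varphi(y-\vartheta\mathbf u_l).$$
This function integrates to one in $y$, and $|\varphi_\vartheta/\varphi-1|\le C(e^\vartheta-1)$. So there is a constant $\vartheta_0\in(0,1]$ such that $0\le\varphi_{\vartheta_0}\le2\varphi$.

For $\vartheta\in\{0,\vartheta_0\}$ define a prior as follows. Draw $a$ with density proportional to $S(a)^N$. Given $a$, draw the vectors $(\xi_{lj})_{l<n}$ independently over $j$, with densities $\varphi_\vartheta(\cdot\mid a_{0j},\dots,a_{nj})$.

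Under both priors, $\max_{l<n,j}|\xi_{lj}|\le C\log N$ with probability tending to one. By (A.14), $m\in\mathcal H(s,L)$ with probability tending to one.

*Step 5: the mixtures are indistinguishable.* The factor $S(a)^N$ cancels the first factor of (A.16). Hence, up to a factor not depending on $\vartheta$, the marginal likelihood is a product over $j$. Dropping the index $j$, each factor is
$$\sum_{l=0}^nI_lH_l(\vartheta),\qquad I_l=\int_{[1,2]^{n+1}}c_l(x)\prod_{l'=0}^nx_{l'}^{n_{l'}}\,dx,$$
where
$$H_l(\vartheta)=\int\prod_{l'=0}^n\Lambda_{l'}\big(y_{l'}+\vartheta1\{l'=l\}\big)\,\varphi(y)\,dy,\qquad y_n=-\sum_{l'<n}y_{l'} .$$
Suppose that $n_0+\dots+n_n\le n$. There are three cases.

- If $n_l=0$, then $H_l$ does not depend on $\vartheta$.
- If $n_l\ge1$ and $l<n$, then $I_l=0$ by the choice of $\nu$.
- If $n_n\ge1$, then $n_{l'}=0$ for some $l'<n$. Since $\int_1^2(1-\nu)=0$, we get $I_n=0$.

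Thus the two marginal likelihoods coincide on the event $\{\max_j\sum_ln_{lj}\le n\}$. For every $f\le2$, the complement of this event has probability at most
$$J(CN/J)^{n+1}=O(N^{-1}).$$
The total variation distance between the two mixtures therefore tends to zero.

The target $m_1(z)$ equals $0$ under one prior and $A\vartheta_0$ under the other. Hence, for some admissible parameter, any estimator has error at least $A\vartheta_0/2$ with probability at least $1/2-o(1)$. Moreover,
$$A=N^{-(1+2/n)s^2/\{q(s+\kappa)\}+o(1)}.$$
Taking $n$ large and $\kappa$ close to $\theta q$ gives $\mathfrak R_N(\theta,C_0)\ge N^{-s^2/\{q(s+\theta q)\}-\varepsilon}$ for large $N$.

*Step 6: the classical bound.* Take the design of Step 2 with $f=1$, and let $\mu_i=0$ and $h=N^{-1/(2s+q)}$. Compare $m=0$ with $m=c'h^s\phi((\cdot-z)/h)e_1$, where $\phi$ is a smooth bump with $\phi(0)=1$ and $c'$ is small. Both functions lie in $\mathcal H(s,L)$. Their Kullback–Leibler divergence is at most $CN\|m\|_2^2\le Cc'^2$. Le Cam's two-point bound gives $\mathfrak R_N(\theta,C_0)\ge cN^{-s/(2s+q)}$. Together with Step 5, this proves (b). ∎

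**Proof of Proposition 3.2.** (a) Condition (L) holds with $\mathbb L=\{0\}$. The decomposition $\mathcal A=\mathcal M+\mathcal K$ of Lemma A.1 does not use Assumption 3.3. Here $\mathcal K$ has a continuous kernel, and $\mathcal M$ is multiplication by the continuous matrix function
$$M_0(u)=(1-1/T)\sum_tf_t(u)E(X_tX_t^\top\mid Z_t=u).$$
Suppose that $a^\top M_0(u)a=0$. By continuity, $E[(a^\top X_t)^2\mid Z_1=\dots=Z_T=u]=0$ for every $t$, which forces $a=0$. So $\mathcal M$ is invertible.

If $\mathcal Ag=0$, then $g=-\mathcal M^{-1}\mathcal Kg$ is continuous. The continuous function $E(|Dg|^2\mid Z_1,\dots,Z_T)$ then vanishes identically. Evaluating it at $(u,\dots,u)$ gives $g(u)=0$. Since $\mathcal K$ is compact, the Fredholm alternative shows that the nonnegative operator $\mathcal A$ is invertible. This is Assumption 3.3.

(b) Write $\widetilde m(z)=\widetilde m_1+\widetilde m_2$, where the two terms are the second-step smooths of $\ddot Y_{it}$ and of $T^{-1}\sum_{t'}X_{it'}\check m(Z_{it'})$. Since $Q$ is a projection, the usual bound for local linear weights gives $\operatorname{Var}(\widetilde m_1\mid\mathbb W)=O_p(1/(Nh^q))$.

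The first step involves only the set $I$ of individuals with $\max_t|Z_{it}-Z_{i1}|\le Ch_1$, and $|I|=O_p(Nh_1^{q(T-1)})$. Thus $\widetilde m_2=\sum_{i\in I}\sum_tc_{it}Y_{it}$, with coefficients depending only on $\mathbb W$.

Evaluate this linear form at $Y_{it}=X_{it}$. Then $\check m\equiv1$. Since $X_{it}^2=1$, the result is the ordinary local linear smooth of $X_{it}T^{-1}\sum_{t'}X_{it'}$, which tends to $1/T$ in probability. By the Cauchy–Schwarz inequality,
$$\operatorname{Var}(\widetilde m_2\mid\mathbb W)=\sigma^2\sum_{i\in I}\sum_tc_{it}^2\ge\frac{\sigma^2\{T^{-2}+o_p(1)\}}{T|I|}.$$
As $h^q/h_1^{q(T-1)}\to\infty$, the claim follows from the triangle inequality for conditional standard deviations. ∎
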